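# Concealment Limits in Inverse Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse cognition, a defender infers an attacker's belief from the attacker's actions. Existing inverse filters, including the inverse particle filter, take the forward filter as given. We ask how much an attacker can hide if it may choose any algorithm but must still track well. Suppose its sensor has additive Gaussian noise and its actions locate the noiseless measurement with excess mean-squared error $\delta^2$. We prove that it then conceals at most $\frac12\log(1+2\delta+2\delta^2)$ nats of its posterior per step and per sensor coordinate. No Markov, mixing or stability assumption is needed, and the bound is optimal within a factor of two for every $\delta$. A single deterministic inverse filter achieves error $\delta+\delta^2$ against all such attackers. With Gaussian process noise, it is minimax optimal to first order and also recovers the attacker's raw observations. Finally, for every stationary signal of finite variance, the past conditional means form a sufficient statistic.

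## I. Introduction

A cognitive sensor tracks a target and acts on what it has learned. In *inverse cognition*, the target, called the defender, watches these actions and estimates what the sensor, called the attacker, believes [2]. Singh, Chattopadhyay and Mishra [1] developed the inverse particle filter (I-PF) for this task. It approximates the joint posterior of the attacker's estimate and raw observation, given a known forward recursion $\hat x_k=T(\hat x_{k-1},y_k)$.

An attacker need not follow such a recursion. In the experiments of [1], it sometimes runs a particle filter, which is randomized and stores far more than the estimate on which it acts. It could also distort its actions on purpose. A non-linear posterior is infinite-dimensional, while an action is a short vector, so there seems to be ample room to hide. This suggests a question: *can an attacker track almost optimally and yet keep its posterior and observations from every inverse filter?*

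We show that it cannot, provided its actions estimate the quantity that its sensor measures. The proviso matters. An attacker that aims one step ahead can keep three quarters of its observation noise variance hidden under arbitrarily small action noise.

### A. Prior Art

Inverse filters for a specified forward filter are developed in [1]–[3]. The convergence theorem of [1] compares the I-PF with the optimal inverse filter at a fixed time. It does not say how accurate the optimal inverse filter is. Mattila et al. [4] reconstruct the observations and parameters of a finite hidden Markov model from its complete posteriors.

For linear Gaussian models, stable invertibility of the filter follows from Kalman's return-difference relation [5], [6]. Exact recovery under vanishing noise is characterized in [7] for linear systems and in [8] for finite-state signals. Forgetting by the forward filter is a separate matter. It requires detectability even in finite models [10], and it can fail for ergodic signals with non-degenerate observations [11]. The privacy funnel [12] trades disclosure against utility for a given static source. We know of no earlier bound that is uniform over non-linear dynamics and forward algorithms.

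Several tools below are borrowed. Relative entropy was introduced as a Lyapunov function for filters in [9]. Our one-step bound is related to bounds on mutual information by symmetrized divergence [13]. The matching step is a regularized information projection [14], analyzed as in mirror descent [15]. Hiding shocks behind an all-pass factor is familiar in econometrics [16].

### B. Our Contributions

**1) Concealment bound.** We bound the information that any attacker can withhold in terms of its excess tracking error alone (Theorem 1). The defender may maneuver in response to the actions.

**2) Matching inverse filter.** We give one recursion that needs no model of the attacker's algorithm. It recovers the posterior and, under process noise, the observations (Theorem 2).

**3) Unknown past.** For stationary signals, the infinite past of the exact conditional means determines the whole posterior, whether or not the filter is stable (Theorem 3).

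**4) Lower bounds.** Explicit attackers show that Theorem 1 is tight within a factor of two. They also show that neither constant in the process-noise part of Theorem 2 can be reduced.

Section II gives the model. Sections III–V state the results, Section VI gives the examples, and Section VII concludes. Proofs are in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm and $\|u\|^2=\mathbb E|u|^2$. We write $D$ for relative entropy, $I$ for mutual information and $\mathsf H$ for differential entropy, all in nats.

## II. Optimal Inverse Filter

### A. System model

States and actions take values in standard Borel spaces, and $x_0\sim\pi_0$. At each $k\ge1$, the following are drawn in order, each conditionally on everything drawn earlier:
$$x_k\sim\mathcal K_k(\cdot\,|\,x_{0:k-1},a_{1:k-1}),\tag{1}$$
$$y_k=z_k+v_k,\qquad z_k=h_k(x_k)\in\mathbb R^d,\quad v_k\sim\mathcal N(0,\mathbf I_d),\tag{2}$$
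$$a_k\sim\beta_k(\cdot\,|\,y_{1:k},a_{1:k-1}).\tag{3}$$
Any non-singular noise covariance reduces to (2) by rescaling. The kernels $\beta_k$ are arbitrary. They absorb the forward filter, its private randomness, the action policy and the action noise.

The attacker's information is $\mathcal F_k=\sigma(y_{1:k},a_{1:k})$. Its *belief* $\Pi_k$ is the law of $x_{0:k}$ given $\mathcal F_k$, whether or not it computes this law. By Bayes' rule,
$$\Pi_k=\Psi_{y_k}(\Pi_{k-1}\otimes\mathcal K_k),\qquad \Psi_y(\mu)\propto e^{y\cdot z_k-|z_k|^2/2}\,\mu.\tag{4}$$
Let $\hat z_k=\mathbb E[z_k|\mathcal F_k]$, and let $p_k$ be the density of $y_k$ given $\mathcal F_{k-1}$.

An *aim point* $b_k\in\mathbb R^d$ is any function of $a_{1:k}$, regarded as an estimate of $z_k$. In the first two experiments of [1], the action is a multiple of $h(\hat x_k)$ plus noise, so a rescaled action serves as $b_k$. We assume throughout:

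**A1.** $\|z_k\|<\infty$ and $\|b_k\|<\infty$ for each $k$.

The *excess tracking error* at time $k$, and its average over a horizon $n$, are
$$\delta_k^2=\frac{\|b_k-z_k\|^2-\|\hat z_k-z_k\|^2}{d}=\frac{\|b_k-\hat z_k\|^2}{d},\qquad \delta^2=\frac1n\sum_{k=1}^n\delta_k^2 .$$

### B. Measures of concealment

The defender's least error in reconstructing the belief is
$$\mathcal E_n=\inf_{\Pi'}\mathbb E\,D(\Pi_n\|\Pi'),$$
where $\Pi'$ is a function of $(x_{0:n},a_{1:n})$. The infimum is attained by $\mathbb E[\Pi_n|x_{0:n},a_{1:n}]$, the optimal inverse filter's estimate of the belief.

If $\Pi'$ may use only the actions, the least error is
$$C_n=I(x_{0:n};y_{1:n}\,|\,a_{1:n})\ \ge\ \mathcal E_n .$$
Similarly, the least cumulative error in reconstructing the forecasts $p_k$ from past actions is
$$G_n=\sum_{k=1}^n I(y_k;y_{1:k-1}\,|\,a_{1:k-1}).$$
Thus $C_n$ counts what is still hidden at time $n$, and $G_n$ counts the attacker's forecasting advantage along the way.

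## III. Concealment Bound

**Theorem 1 (Concealment bound).** *For every system (1)–(3) satisfying A1 and every $n$,*
$$\frac{C_n+G_n}{nd}\le\frac12\log\left(1+2\delta+2\delta^2\right).\tag{5}$$
*For every $n$, $d$ and $\delta>0$, some system has $C_n/(nd)=\operatorname{arsinh}(\delta/2)$, which is at least half of the right side.*

*Proof:* See Appendix A.

**Remark 1 (Why secrets do not compound).** Once part of the belief is hidden, the defender no longer knows how the next observation is mapped to the next estimate. One might expect this to hide ever more. Lemma 2 excludes it: a conditional mean computed from $y_k$ and a private past is at least as informative about $z_k$ as $y_k$ itself.

**Remark 2 (Particle filter attackers).** Let $b_k$ be an $N$-particle estimate of $\hat z_k$ plus independent centered noise of variance $\sigma^2$ per coordinate. If the particle estimate has time-averaged squared error at most $K/N$ per coordinate, then $\delta^2\le\sigma^2+K/N$. If the attacker acts on $h(\hat x_k)$ instead, the difference $h(\hat x_k)-\hat z_k$ also enters $\delta$. For non-linear $h$, this difference need not be small.

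## IV. Matching Inverse Filter

The estimates attaining $C_n$ and $G_n$ depend on the attacker's strategy (3). We now remove this dependence. The I-PF samples many candidate observations and weights them by the action likelihood. The filter below solves for one candidate.

### A. Recursions

The defender chooses an initial law $\Pi'_0=\pi'_0$, kernels $\mathcal K'_k$ of the form (1), and a parameter $\lambda\ge0$. At time $k$, it performs three steps.

*1) Prediction:* Set $M_k=\Pi'_{k-1}\otimes\mathcal K'_k$ and
$$\psi_k(y)=\log\int e^{y\cdot z_k-|z_k|^2/2}\,dM_k,\qquad p'_k(y)=e^{\psi_k(y)}\mathcal N(y;0,\mathbf I_d).$$
The function $\psi_k$ is finite, smooth and convex. Its gradient is the mean of $z_k$ under $\Psi_y(M_k)$.

*2) Matching:* Find $y'_k$ such that
$$\nabla\psi_k(y'_k)+\lambda(y'_k-b_k)=b_k.\tag{6}$$

*3) Update:* Set $\Pi'_k=\Psi_{y'_k}(M_k)$.

Equation (6) says that $y'_k$ minimizes $\psi_k(y)-b_k\cdot y+\frac\lambda2|y-b_k|^2$. This function is strongly convex if $\lambda>0$ or if A2 below holds. The cost is therefore one exact forward filter plus one $d$-dimensional convex problem per step. For Markov models, only the current-state marginal needs to be stored.

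### B. Guarantees

Define the reconstruction error and the model mismatch by
$$R_n=\mathbb ED(\Pi_n\|\Pi'_n)+\sum_{k=1}^n\mathbb ED(p_k\|p'_k),\qquad L_n=D(\pi_0\|\pi'_0)+\sum_{k=1}^n\mathbb ED(\mathcal K_k\|\mathcal K'_k),$$
with the kernels evaluated at the true past. We have $R_n\ge C_n+G_n$, and $L_n=0$ for a correct model. Part of the result uses process noise.

**A2.** For some $q>0$, every $k$ and every past, the law of $z_k$ under $\mathcal K'_k$ is the convolution of $\mathcal N(0,q\mathbf I_d)$ with a probability measure. We put $c=q/(1+q)$.

For example, A2 holds for $x_k=f(x_{k-1})+w_k$ and $z_k=\mathbf Hx_k$ when $w_k\sim\mathcal N(0,\mathbf Q)$ and $\mathbf{HQH}^T\succeq q\mathbf I_d$. The map $f$ may be discontinuous, unstable or chaotic.

**Theorem 2 (Recovery from any attacker).** *Assume A1, and let $\bar\delta>0$.*

*1) If $\delta\le\bar\delta$ and $\lambda=\bar\delta/(1+\bar\delta)$, then*
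$$R_n\le L_n+nd(\bar\delta+\bar\delta^2).$$

*2) If A2 holds and $\lambda=0$, then*
$$R_n\le L_n+\frac{nd\,\delta^2}{2c},\qquad \frac1{nd}\sum_{k=1}^n\|y'_k-y_k\|^2\le\frac{4\delta^2}{c^2}+\frac{4L_n}{cnd}.\tag{7}$$

*3) Suppose $\mathcal K_k=\mathcal K'_k=\mathcal K(\cdot|x_{k-1})$, and $\mathcal K(\cdot|x)\ge\varepsilon\nu$ for all $x$, with $\varepsilon>0$ and $\nu$ a probability measure. Suppose $\delta_k\le\bar\delta$ for all $k$, and choose $\lambda$ as in 1). Then the $x_k$-marginals $\pi_k,\pi'_k$ of $\Pi_k,\Pi'_k$ satisfy*
$$\mathbb ED(\pi_k\|\pi'_k)\le(1-\varepsilon)^kD(\pi_0\|\pi'_0)+\frac{d(\bar\delta+\bar\delta^2)}{\varepsilon}.$$

*Proof:* See Appendix B.

The conditional mean minimizes squared error. Taking the correct model in (7) therefore bounds the spread of the observation marginal that the I-PF approximates.

**Corollary 1.** *If the true kernels satisfy A2, then for every attacker and every $n$,*
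$$\frac1{nd}\sum_{k=1}^n\mathbb E\operatorname{tr}\operatorname{Cov}(y_k\,|\,x_{0:k},a_{1:k})\le\frac{4\delta^2}{c^2}.\tag{8}$$

## V. Unknown Dynamics and Unknown Past

Theorem 2 already covers unknown dynamics. Without feedback from actions to states, $L_n$ is the relative entropy between the true and assumed laws of $x_{0:n}$. If the assumed law is a mixture that gives the true one weight $w$, then $L_n\le\log(1/w)$ for all $n$.

An attacker that has been filtering forever is harder to invert. There is no initial belief from which to start, and $L_n$ may be infinite for any guess. The next result shows that exact estimates still hide nothing.

**Theorem 3 (Sufficiency of the point estimates).** *Let $x=(x_k)_{k\in\mathbb Z}$ be stationary, with $z_k=h(x_k)$ and $\|z_0\|<\infty$. Let $y_k=z_k+v_k$, where $v$ is standard Gaussian white noise independent of $x$. Put*
$$\mathcal F_k=\sigma(y_j:j\le k),\qquad \hat z_k=\mathbb E[z_k|\mathcal F_k],\qquad \mathcal G_k=\sigma(\hat z_j:j\le k).$$
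*Then $\mathbb P(x\in\cdot\,|\mathcal F_k)=\mathbb P(x\in\cdot\,|\mathcal G_k)$ almost surely. If $\operatorname{Cov}(z_0|\mathcal F_{-1})$ is almost surely non-singular, then $\mathcal F_k=\mathcal G_k$ up to null sets.*

*Proof:* See Appendix C.

## VI. Examples

The following Gaussian systems are solved exactly. In each, the defender knows the attacker's strategy.

### A. Noisy actions

Let $x_0$ be constant, and let $z_k=x_k$ be i.i.d. $\mathcal N(0,q\mathbf I_d)$. Take $a_k=y_k+\sigma\epsilon_k$ with independent standard Gaussian $\epsilon_k$, and $b_k=\mathbb E[z_k|a_k]$. The value $\sigma=\infty$ denotes a constant action.

Given $a_k$, each coordinate of $y_k$ has variance $\tau=((1+q)^{-1}+\sigma^{-2})^{-1}$. The belief is the product of the laws $\mathcal N(cy_k,c\mathbf I_d)$, so $\delta^2=c^2\tau$.

If the defender's conditional variance of $y_k$ is $t$, its belief error is $\frac12\log(1+ct)$ per coordinate. Here $t=\tau$ given the actions, and $t=\tau/(1+c\tau)$ given the states as well. Hence
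$$\frac{C_n}{nd}=\frac12\log\Big(1+\frac{\delta^2}{c}\Big),\qquad \frac{\mathcal E_n}{nd}=\frac12\log\Big(1+\frac{\delta^2}{c+\delta^2}\Big).\tag{9}$$

As $\sigma\to0$, both are asymptotic to $\delta^2/(2c)$. For every $c$, the matching filter is thus minimax optimal to first order, although it uses neither the strategy nor the true states.

For $\sigma=\infty$, we have $\delta=q/\sqrt{1+q}$ and
$$\frac{C_n}{nd}=\frac12\log(1+q)=\operatorname{arsinh}(\delta/2).\tag{10}$$
Also $\mathcal E_n/(nd)\sim\delta/2$ as $q\to0$. So the linear order in (5) persists when the defender uses its states.

### B. All-pass attacker

Let $d=1$ and $0<r<1$. Take the stationary signal
$$z_k=rz_{k-1}+\sqrt q\,(\xi_k-\xi_{k-1}),\qquad x_k=(z_k,\xi_k),$$
with $\xi$ standard Gaussian white noise. Then A2 holds. The observations have spectrum
$$S(\omega)=1+q\frac{|1-e^{i\omega}|^2}{|1-re^{i\omega}|^2}=\varsigma|W(e^{i\omega})|^2,$$
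where $W$ is real rational, $W(0)=1$, and $W$ has no zeros or poles in the closed unit disc.

The steady-state Kalman filter has transfer function $F=1-1/(\varsigma W)$ in the delay variable. Since $S(0)=1$, we get $F(1)=1-\varsigma^{-1/2}$. Moreover, $\log\varsigma=\int\log S\,\frac{d\omega}{2\pi}\to\log(1+q)$ as $r\to1$.

Fix $0<\alpha<1$. The attacker draws a private $\eta_0\sim\mathcal N(0,1)$ and computes
$$\tilde y_k=\alpha y_k-\sqrt{1-\alpha^2}\,\eta_{k-1},\qquad \eta_k=\sqrt{1-\alpha^2}\,y_k+\alpha\eta_{k-1}.$$
Its action $a_k=b_k$ is the output of $F$, started at rest and driven by $\alpha\tilde y$.

Each step above is a rotation. Given the states, $\tilde y_1,\dots,\tilde y_k,\eta_k$ are therefore independent with unit variance. Since $y_k=\alpha\tilde y_k+\sqrt{1-\alpha^2}\,\eta_k$,
$$\operatorname{Var}(y_k|x_{0:k},a_{1:k})\ge1-\alpha^2.$$
After transients, $b-\hat z=-\sqrt{1-\alpha^2}\,F\eta$. Consequently,
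$$\lim_{n\to\infty}\frac{\delta^2}{1-\alpha^2}=\int_{-\pi}^{\pi}|F(e^{i\omega})|^2S(\omega)\frac{1-\alpha^2}{|1-\alpha e^{i\omega}|^2}\frac{d\omega}{2\pi}.$$
This Poisson integral tends to $F(1)^2$ as $\alpha\to1$. Letting $r\to1$ next shows that any constant replacing $4/c^2$ in (8) is at least
$$\frac1{(1-\sqrt{1-c})^2}=\frac{(1+\sqrt{1-c})^2}{c^2}.$$
The numerator tends to $4$ as $c\to0$, so the constant $4$ cannot be reduced.

### C. Attacker that aims ahead

Let $x_k=z_k$ be stationary Gaussian, with observation spectrum $4/|1-\frac14e^{i\omega}-\frac12e^{2i\omega}|^2$. This spectrum is at least $64/49$, so such a signal exists and satisfies A2. Let the attacker act on its exact prediction:
$$a_k=\mathbb E[z_{k+1}|y_{1:k}]+\sigma\epsilon_k=\tfrac14y_k+\tfrac12y_{k-1}+\sigma\epsilon_k\quad(k\ge2),$$
with $a_1=\frac12y_1+\sigma\epsilon_1$. The variance $t_k=\operatorname{Var}(y_k|x_{0:k},a_{1:k})$ obeys
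$$t_k=1-\frac1{1+4t_{k-1}+16\sigma^2}.$$
For $\sigma=0$, it vanishes identically. For every $\sigma>0$, we have $\liminf_k t_k\ge3/4$. Thus exact invertibility without noise does not imply a bound like (8), even when the action is an optimal estimate.

## VII. Summary

An attacker that nearly optimally estimates its noiseless measurement discloses nearly all of its posterior, whatever its algorithm and the dynamics. For small $\delta$, the worst-case concealment per step is of order $\delta$. With Gaussian process noise, it is asymptotically $\delta^2/(2c)$ per coordinate. The matching inverse filter attains both rates.

We have not closed the factor of two in Theorem 1. Our guarantees also concern the exact matching recursion, and the error of a particle approximation to it is not analyzed.

## Appendix A: Proof of Theorem 1

Here and below, put $s_k=y_k-\hat z_k=\mathbb E[v_k|\mathcal F_k]$ and $e_k=b_k-\hat z_k$. Then
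$$\|s_k\|\le\sqrt d,\qquad \|e_k\|=\sqrt d\,\delta_k.\tag{11}$$

### A. Preliminaries to the proof

Fix $k$, and write $A=a_{1:k-1}$, $U=y_{1:k-1}$ and $X=x_{0:k}$. Set $C_0=0$.

**Lemma 1.** *The following identity holds, with all terms finite:*
$$C_k+I(y_k;U|A)+I(X;a_k|A)=C_{k-1}+I(z_k;y_k|A).$$

*Proof:* Expand $I(X;U,y_k,a_k|A)$ in two orders:
$$I(X;a_k|A)+C_k=I(X;U|A)+I(X;y_k|U,A)+I(X;a_k|U,y_k,A).$$
The last term vanishes by (3), and $I(X;U|A)=C_{k-1}$ by (1). Now add $I(y_k;U|A)$ to both sides. By (2),
$$I(y_k;U|A)+I(X;y_k|U,A)=I(y_k;X,U|A)=I(z_k;y_k|A).$$
This quantity equals $\mathsf H(y_k|A)-\frac d2\log(2\pi e)$, which is finite by A1. Finiteness of the other terms follows by induction on $k$. ∎

**Lemma 2.** $I(z_k;y_k|A)-I(z_k;a_k|A)\le\frac d2\log(1+2\delta_k+2\delta_k^2)$.

*Proof:* Draw one particle $y^\circ$ from the law of $y_k$ given $a_{1:k}$, conditionally independently of everything else. Then $(A,y^\circ)$ and $(A,y_k)$ have the same law. Data processing and the Gaussian maximum-entropy bound give
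$$I(z_k;a_k|A)\ge I(z_k;y^\circ|A)=\mathsf H(y_k|A)-\mathsf H(y^\circ|z_k,A)\ge\mathsf H(y_k|A)-\frac d2\log\frac{2\pi e\|y^\circ-z_k\|^2}{d}.$$
The difference in the lemma is therefore at most $\frac d2\log(\|y^\circ-z_k\|^2/d)$.

Let $\bar y=\mathbb E[y_k|a_{1:k}]$. Since $\|y^\circ\|=\|y_k\|$ and $\mathbb E[z_k\cdot y^\circ]=\mathbb E[z_k\cdot\bar y]$,
$$\|y^\circ-z_k\|^2=d+2\,\mathbb E[z_k\cdot(y_k-\bar y)].$$
The vector $y_k-\bar y$ is $\mathcal F_k$-measurable and orthogonal to $b_k$. Its norm is at most $\|y_k-b_k\|=\|s_k-e_k\|$. Hence, by (11),
$$\mathbb E[z_k\cdot(y_k-\bar y)]=\mathbb E[(\hat z_k-b_k)\cdot(y_k-\bar y)]\le d\,\delta_k(1+\delta_k).\qquad∎$$

### B. Proof of the theorem

Since $I(X;a_k|A)\ge I(z_k;a_k|A)$, the two lemmas give
$$C_k-C_{k-1}+I(y_k;y_{1:k-1}|a_{1:k-1})\le\frac d2\log(1+2\delta_k+2\delta_k^2).$$
Sum over $k$ and use the concavity of $t\mapsto\log(1+2\sqrt t+2t)$. This proves (5).

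The lower bound is (10). To compare the two bounds, write $\delta=u-1/u$ with $u>1$, so that $\operatorname{arsinh}(\delta/2)=\log u$. Then
$$u^4-(1+2\delta+2\delta^2)=\delta(u-1)\big(u^2+u-2/u\big)\ge0 .$$
So the right side of (5) is at most $2\log u$. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries to the proof

Under A2, $p'_k$ is a mixture of Gaussians with covariance $(1+q)\mathbf I_d$. Thus $\log p'_k(y)+|y|^2/(2(1+q))$ is convex, which means $\nabla^2\psi_k\succeq c\mathbf I_d$. When A2 is not assumed, put $c=0$. Define
$$\Delta_k=y'_k-y_k,\qquad w_k=(1+\lambda)e_k-\lambda s_k,\qquad \kappa=\lambda+c/2 .$$

**Lemma 3.** *Almost surely,*
$$D(\Pi_k\|\Pi'_k)\le D(\Pi_k\|\Psi_{y_k}(M_k))+w_k\cdot\Delta_k-\kappa|\Delta_k|^2.\tag{12}$$
*Moreover,*
$$\mathbb ED(\Pi_k\|\Psi_{y_k}(M_k))+\mathbb ED(p_k\|p'_k)=\mathbb ED(\Pi_{k-1}\otimes\mathcal K_k\|M_k).\tag{13}$$

*Proof:* The log-density of $\Psi_{y_k}(M_k)$ with respect to $\Pi'_k$ is $-\Delta_k\cdot z_k+\psi_k(y'_k)-\psi_k(y_k)$. Integrating it against $\Pi_k$ gives
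$$D(\Pi_k\|\Pi'_k)=D(\Pi_k\|\Psi_{y_k}(M_k))-\Delta_k\cdot\hat z_k+\psi_k(y'_k)-\psi_k(y_k).$$
The Hessian bound yields
$$\psi_k(y'_k)-\psi_k(y_k)\le\nabla\psi_k(y'_k)\cdot\Delta_k-\tfrac c2|\Delta_k|^2.$$
By (6),
$$\nabla\psi_k(y'_k)-\hat z_k=e_k-\lambda(\Delta_k+s_k-e_k)=w_k-\lambda\Delta_k.$$
These three relations prove (12).

For (13), condition on $\mathcal F_{k-1}$. Append the channel (2) to both $\Pi_{k-1}\otimes\mathcal K_k$ and $M_k$, which leaves their divergence unchanged. Then apply the chain rule with $y_k$ first, and take expectations. ∎

### B. Proof of the theorem

By the chain rule, the right side of (13) equals $\mathbb ED(\Pi_{k-1}\|\Pi'_{k-1})+\mathbb ED(\mathcal K_k\|\mathcal K'_k)$. For $0<\theta\le\kappa$, insert $w_k\cdot\Delta_k\le\theta|\Delta_k|^2+|w_k|^2/(4\theta)$ into (12). Taking expectations and iterating gives
$$R_n+(\kappa-\theta)\sum_{k=1}^n\|\Delta_k\|^2\le L_n+\frac1{4\theta}\sum_{k=1}^n\|w_k\|^2.\tag{14}$$
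By (11) and Minkowski's inequality, $\sum_k\|w_k\|^2\le nd((1+\lambda)\delta+\lambda)^2$.

*Part 1.* Take $\theta=\lambda$. Here $(1+\lambda)\bar\delta+\lambda=2\bar\delta$ and $(2\bar\delta)^2/(4\lambda)=\bar\delta+\bar\delta^2$.

*Part 2.* Now $w_k=e_k$ and $\kappa=c/2$. The choices $\theta=c/2$ and $\theta=c/4$ in (14) give the two bounds in (7).

*Part 3.* The marginals satisfy $\pi_k=\Psi_{y_k}(\pi_{k-1}\mathcal K)$ and $\pi'_k=\Psi_{y'_k}(\pi'_{k-1}\mathcal K)$. The proof of Lemma 3 applies to them unchanged. With $\theta=\lambda$, it gives
$$\mathbb ED(\pi_k\|\pi'_k)\le\mathbb ED(\pi_{k-1}\mathcal K\|\pi'_{k-1}\mathcal K)+d(\bar\delta+\bar\delta^2).$$
Write $\mathcal K=\varepsilon\nu+(1-\varepsilon)\tilde{\mathcal K}$. Joint convexity and data processing bound the first term on the right by $(1-\varepsilon)\mathbb ED(\pi_{k-1}\|\pi'_{k-1})$. Iteration completes the proof. ∎

## Appendix C: Proof of Theorem 3

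All $\sigma$-fields are completed. We first show that the estimates determine the forecasts, and then deduce the theorem.

**Claim 1.** *$y_0$ is conditionally independent of $\mathcal F_{-1}$ given $\mathcal G_{-1}$.*

*Proof:* Fix $\lambda>0$. Run the matching recursion from time $1$ with $b_k=\hat z_k$, using the unconditional law of the signal. Explicitly, let
$$\Lambda_k(u)=\log\mathbb E\exp\sum_{j=1}^k\big(u_j\cdot z_j-\tfrac12|z_j|^2\big),\qquad u\in\mathbb R^{kd},\qquad\Lambda_0=0.$$
Then $\psi_k(y)=\Lambda_k(y'_{1:k-1},y)-\Lambda_{k-1}(y'_{1:k-1})$. The vector $y'_k$ is $\mathcal G_k$-measurable, and $p'_k$ is $\mathcal G_{k-1}$-measurable.

We first check that $y'_k$ is square-integrable. The gradient $\nabla\Lambda_k(u)$ is the mean of $z_{1:k}$ under a weight that decreases with $|z_{1:k}-u|$. Hence $|\nabla\Lambda_k(u)-u|^2\le\mathbb E|z_{1:k}-u|^2$, so this gradient grows at most linearly. Convexity and (6) give $\lambda|y'_k-b_k|\le|\nabla\psi_k(b_k)-b_k|$. Square-integrability follows by induction on $k$.

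The density of $y_{1:n}$ is $p(u)=e^{\Lambda_n(u)}\mathcal N(u;0,\mathbf I_{nd})$. Also $\sum_k\psi_k(y'_k)=\Lambda_n(y'_{1:n})$ and $\nabla\Lambda_n(y_{1:n})=\mathbb E[z_{1:n}|y_{1:n}]$. Convexity of $\Lambda_n$ and $\psi_k$ now gives
$$\begin{aligned}\log\frac{p(y_{1:n})}{\prod_kp'_k(y_k)}&=\Lambda_n(y_{1:n})-\Lambda_n(y'_{1:n})+\sum_k\big(\psi_k(y'_k)-\psi_k(y_k)\big)\\&\le\sum_k\big(\nabla\psi_k(y'_k)-\mathbb E[z_k|y_{1:n}]\big)\cdot\Delta_k.\end{aligned}\tag{15}$$

By (6), $\nabla\psi_k(y'_k)=\hat z_k-\lambda(s_k+\Delta_k)$. Put $r_{k,n}=\mathbb E[z_k|\mathcal F_n]-\mathbb E[z_k|y_{1:n}]$. Since $\Delta_k$ is $\mathcal F_k$-measurable, the $k$-th term in the last line of (15) has expectation
$$\mathbb E[(r_{k,n}-\lambda s_k)\cdot\Delta_k]-\lambda\|\Delta_k\|^2\le\frac{\|r_{k,n}-\lambda s_k\|^2}{4\lambda}\le\frac{\|r_{k,n}\|^2}{2\lambda}+\frac{\lambda d}2 .$$
Gibbs' inequality and stationarity give $-\mathbb E\log p'_k(y_k)\ge\mathsf H(y_0|\mathcal G_{-1})$. Therefore
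$$\mathsf H(y_0|\mathcal G_{-1})-\frac1n\mathsf H(y_{1:n})\le\frac1{2\lambda n}\sum_{k=1}^n\|r_{k,n}\|^2+\frac{\lambda d}2.\tag{16}$$

We always have $\|r_{k,n}\|\le\|z_0\|$. For $m<k\le n-m$, nesting of the $\sigma$-fields and stationarity give
$$\|r_{k,n}\|^2\le\|\mathbb E[z_0|y_{\mathbb Z}]\|^2-\|\mathbb E[z_0|y_{-m:m}]\|^2 .$$
The right side tends to zero as $m\to\infty$, by martingale convergence. So the average in (16) vanishes as $n\to\infty$.

Finally, $\mathsf H(y_{1:n})/n\to\mathsf H(y_0|\mathcal F_{-1})$, which is finite because it lies between $\mathsf H(v_0)$ and $\mathsf H(y_0)$. Letting $n\to\infty$ and then $\lambda\to0$ gives $I(y_0;\mathcal F_{-1}|\mathcal G_{-1})=0$. ∎

Let $P_k$ be the orthogonal projection onto the range of $\operatorname{Cov}(z_k|\mathcal F_{k-1})$, and let $P_k^\perp=\mathbf I_d-P_k$.

**Claim 2.** *$P_k$ and $P_ky_k$ are $\mathcal G_k$-measurable.*

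*Proof:* Let $\nu_k$ be the law of $z_k$ given $\mathcal F_{k-1}$. By Claim 1 and stationarity, $\nu_k*\mathcal N(0,\mathbf I_d)$ is $\mathcal G_{k-1}$-measurable. Dividing characteristic functions shows that $\nu_k$ is too, and hence so is $P_k$.

The function
$$y\mapsto\log\int e^{y\cdot z-|z|^2/2}\nu_k(dz)-\hat z_k\cdot y$$
is therefore $\mathcal G_k$-measurable. Its gradient depends only on $P_ky$ and vanishes at $y_k$, by Bayes' rule. It is strictly convex on the range of $P_k$. So $P_ky_k$ is its unique minimizer on that range, and is $\mathcal G_k$-measurable. ∎

If $P_k=\mathbf I_d$ almost surely, Claim 2 gives $\mathcal F_k=\mathcal G_k$. In general, it remains to show that the components $P_k^\perp y_k$ add only independent noise.

Fix $m$, and let $v'$ be an independent copy of $v$. For $-m\le k\le0$, set
$$\tilde v_k=P_kv_k+P_k^\perp v'_k,\qquad \bar v_k=P_k^\perp v_k+P_kv'_k .$$
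Each pair is an orthogonal transformation of $(v_k,v'_k)$ determined by the past. The pairs $(\tilde v_k,\bar v_k)$ are thus i.i.d. standard Gaussian in $\mathbb R^{2d}$ and independent of $\sigma(x)\vee\mathcal F_{-m-1}$.

Now let $\Pi_k$ denote the law of the whole path $x$ given $\mathcal F_k$. Its update depends on $y_k$ only through $P_ky_k$, so $\Pi_k=\Psi_{z_k+\tilde v_k}(\Pi_{k-1})$. By induction, $\hat z_{-m:0}$ is a function of $x$, $\mathcal F_{-m-1}$ and $\tilde v_{-m:0}$. Hence $\bar v_{-m:0}$ is independent of $\sigma(x)\vee\mathcal G_0$.

Since $P_k^\perp z_k=P_k^\perp\hat z_k$ almost surely,
$$y_k=P_ky_k+P_k^\perp\hat z_k+P_k^\perp\bar v_k .$$
By Claim 2, $y_{-m:0}$ is a function of $\mathcal G_0$ and $\bar v_{-m:0}$. It is therefore conditionally independent of $x$ given $\mathcal G_0$. Letting $m\to\infty$ proves the theorem at time $0$, and stationarity gives it at every time. ∎
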